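\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{When is Negative Comonotonicity Tractable?\\ A Link-Function Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex--nonconcave games are often studied under negative comonotonicity, where a parameter $\rho$ measures how far the $L$-Lipschitz game vector field is from being monotone. A series of works has extended explicit first-order methods to the range $\rho<1/L$. We show that zero-sum games have no such threshold. For every $\rho$, a deterministic first-order method finds an $\eps$-stationary point with $O(1/\eps)$ gradient evaluations, with or without constraints. For unconstrained games with a Lipschitz Hessian, the leading term is $O(LR/\eps)$, where $R$ is the initial distance to a solution. This term does not depend on $\rho$, and it matches the lower bound for bilinear games. The method rewrites the resolvent equation so that its spectrum lies in the robust region of a quadratic link function. We also show that $1/L$ is the true threshold in three neighboring settings: methods that move in the span of the vector field, general-sum games, and zero-sum games under the weak Minty condition.
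\end{abstract}

\section{Introduction}
\label{sec:intro}

Adversarial training, generative modeling and constrained learning lead to zero-sum games that are rarely convex--concave. The extragradient method \citep{korpelevich} and its relatives were designed for monotone vector fields. It is therefore natural to ask how much nonmonotonicity a first-order method can tolerate.

A standard way to quantify this is \emph{negative comonotonicity}, also called cohypomonotonicity \citep{combettes,bauschke,gorbunov}. It allows the monotonicity inequality to fail by $\rho$ times the squared change of the vector field. If the field is $L$-Lipschitz, the product $\rho L$ is scale-free, and progress has been measured by how large it may be. The admissible range grew from $\rho<1/(8L)$ \citep{diakonikolas} to $\rho<1/(2L)$ \citep{leekim,pethick,cai}, then to $\rho<(1-1/e)/L$ \citep{fan}, and finally to $\rho<1/L$ \citep{alacaoglu}. To our knowledge, no explicit first-order method is known to cover the class for $\rho\geq 1/L$.

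The value $1/L$ has a spectral explanation. Once $\rho\geq1/L$, the eigenvalues of the game Jacobian can surround the origin, and no polynomial in the Jacobian makes progress in the worst case. The same range is where the assumption starts to admit a locally concave minimizing player and a locally convex maximizing player, both with curvature $L$.

\citet{kim} analyzed momentum extragradient by reversing the usual order of study. They fixed a method, wrote its residual polynomials as Chebyshev polynomials of a quadratic \emph{link function}, and read off the spectra on which the method is optimal, its \emph{robust region}. We use this idea as a design rule: \emph{can the problem be rewritten so that its spectrum lies in the robust region of a quadratic link?} For zero-sum games it can, for every $\rho$. A sign change turns the resolvent equation into one whose spectrum lies in two real intervals, one on each side of zero, and a quadratic link folds them into a single interval.

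We obtain the following results.
\begin{itemize}[leftmargin=*]
\item \textbf{No threshold for zero-sum games.} For every $\rho$, we find an $\eps$-stationary point with $O(1/\eps)$ gradient evaluations. The bound is dimension-free and polynomial in $\rho L$ (Theorem~\ref{thm:main}). It extends to constrained and composite games (Theorem~\ref{thm:composite}).
\item \textbf{An optimal leading term.} In the unconstrained case with a Lipschitz Hessian, the same method needs $O(LR/\eps)$ evaluations plus a term independent of $\eps$. To leading order, nonmonotonicity then costs only an absolute constant.
\item \textbf{Sharp thresholds elsewhere.} No dimension-free guarantee is possible beyond $1/L$ for methods that move in the span of the vector field, for general-sum games, or under the weak Minty condition (Theorem~\ref{thm:barriers}). In particular, negative comonotonicity and the weak Minty condition, whose known ranges have so far coincided, behave differently for zero-sum games.
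\end{itemize}

\section{Problem Setup and Related Work}
\label{sec:setup}

We consider the game $\min_x\max_y f(x,y)$, where $w=(x,y)\in\R^{d_1}\times\R^{d_2}=\R^d$ and $\nabla f$ is $L$-Lipschitz. Its vector field is
\begin{equation}\label{eq:field}
v(w)=\big(\nabla_xf(w),-\nabla_yf(w)\big)=J\nabla f(w),\qquad J=\operatorname{diag}(I_{d_1},-I_{d_2}).
\end{equation}
We assume that $v(w^\star)=0$ for some $w^\star$ with $\|w_0-w^\star\|\leq R$, where $w_0$ is the initial point. The task is:
\begin{equation}\label{eq:problem}
\text{find}\quad w\in\R^d\quad\text{such that}\quad\|v(w)\|\leq\eps .
\end{equation}
The cost of a method is the number of evaluations of $v$, or equivalently of $\nabla f$.

\begin{definition}
A vector field $v$ is \textbf{$\rho$-negatively comonotone} if
\begin{equation}\label{eq:comonotone}
\langle v(w)-v(w'),w-w'\rangle\geq-\rho\|v(w)-v(w')\|^2\qquad\text{for all }w,w'.
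\end{equation}
It satisfies the \textbf{$\rho$-weak Minty condition} if \eqref{eq:comonotone} holds for all $w$ and for $w'=w^\star$.
\end{definition}

Condition \eqref{eq:comonotone} weakens as $\rho$ grows. In our upper bounds we therefore assume $\rho\geq1/L$ without loss of generality, and we set
\[
\kappa:=1+2\rho L\in[3,\,3\rho L].
\]

\noindent\textbf{Examples.}
Convex--concave games satisfy \eqref{eq:comonotone} with $\rho=0$. If $\|v(w)-v(w')\|\geq\nu\|w-w'\|$ for all $w,w'$, then \eqref{eq:comonotone} holds with $\rho=1/\nu\geq1/L$ by Cauchy--Schwarz. This covers every nonsingular quadratic game. A Lagrangian $\phi(x)+\langle y,Ax-b\rangle$ satisfies \eqref{eq:comonotone} whenever $\phi(x)+\frac\rho2\|Ax\|^2$ is convex. Sums of such games over disjoint variables satisfy \eqref{eq:comonotone} with the largest of the parameters.

\medskip
\noindent\textbf{Notation.}
$T_t$ and $U_t$ are the Chebyshev polynomials of the first and second kind. We write $M$ for a Lipschitz constant of $\nabla^2f$, and set $M=\infty$ if there is none or if $f$ is not twice differentiable. In our theorems and complexity bounds, $O(\cdot)$ hides only absolute constants. The exceptions are Table~\ref{tab:comparison} and the shorthand $O(1/\eps)$, which show only the dependence on $\eps$.

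\subsection{Related Work}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Games & Range & Dependence on $\eps$\\
\midrule
\citet{diakonikolas} & general & $\rho<1/(8L)$ & $O(\eps^{-2})$\\
\citet{pethick} & general & $\rho<1/(2L)$ & $O(\eps^{-2})$\\
\citet{leekim}, \citet{cai} & general & $\rho<1/(2L)$ & $O(\eps^{-1})$\\
\citet{fan} & general & $\rho<(1-1/e)/L$ & $O(\eps^{-2})$\\
\citet{alacaoglu} & general & $\rho<1/L$ & $O(\eps^{-1}\log\eps^{-1})$\\
\midrule
Theorem~\ref{thm:main} & zero-sum & every $\rho$ & $O(\eps^{-1})$\\
Theorem~\ref{thm:barriers} & general & $\rho\geq1/L$ & no dimension-free bound\\
\bottomrule
\end{tabular}
\caption{\textit{Explicit first-order methods under negative comonotonicity.}}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} lists the earlier ranges. The proximal point method converges for every $\rho$ if its step size exceeds $2\rho$ \citep{combettes,gorbunov}, but it is implicit. \citet{alacaoglu}, whose work is the closest to ours, implement such steps by solving a strongly monotone subproblem. This needs a step size between $\rho$ and $1/L$, so their bound degenerates as $\rho L\uparrow1$. \citet{grimmer} likewise require a convex--concave proximal subproblem. Our subproblems are not monotone.

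\paragraph{Using the symmetry of the Hessian.}
\citet{shugartA,shugartB} showed that step sizes of both signs exploit the min-max structure, and that quadratic convex--concave games are easier than the corresponding variational inequalities by a constant factor. Hamiltonian gradient descent converges when the Hessian is uniformly nonsingular and Lipschitz \citep{abernethy}. \citet{suA,suB} obtained dimension-free first-order methods under uniform nonsingularity alone. We use the alternating descent--ascent iteration of \citet{suB} as a safeguard. Their results do not apply to $f$ itself, whose Hessian may be singular. We observe that they do apply to its resolvent equation.

\section{The Resolvent via Chebyshev Polynomials}
\label{sec:link}

Suppose for a moment that $v$ is affine with Jacobian $A$. A method with $w_t\in w_0+\operatorname{span}\{v(w_0),\dots,v(w_{t-1})\}$ satisfies $w_t-w^\star=P_t(A)(w_0-w^\star)$, where the residual polynomial $P_t$ has degree at most $t$ and $P_t(0)=1$. Our assumptions confine the eigenvalues of $A$ to the set
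\[
\{\lambda\in\mathbb C:\ |\lambda|\leq L,\ |1+2\rho\lambda|\geq1\}.
\]
For $\rho\geq1/L$ this set contains the circle $|\lambda|=L$, on which $\max|P_t|\geq1$ by the maximum principle. We must therefore change the operator. Define
\begin{equation}\label{eq:theta}
\Theta(w):=w+2\rho\,v(w),\qquad g_u(w):=\kappa^{-1}J\big(\Theta(w)-u\big)\quad\text{for }u\in\R^d.
\end{equation}
A zero of $g_u$ is a proximal step of size $2\rho$ from $u$.

\begin{lemma}\label{lem:structure}
For every $u$, the field $g=g_u$ is the gradient of a function $\varphi$, and
\begin{equation}\label{eq:bilip}
\kappa^{-1}\|w-w'\|\leq\|g(w)-g(w')\|\leq\|w-w'\|\qquad\text{for all }w,w'.
\end{equation}
If $f\in C^2$, the Jacobian of $g$ is symmetric and its spectrum lies in $\mathcal S_\kappa:=[-1,-\kappa^{-1}]\cup[\kappa^{-1},1]$.
\end{lemma}

The gap around zero comes from \eqref{eq:comonotone}. The spectrum is real because of \eqref{eq:field}.

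\subsection{Momentum on a Quadratic Link}

Two real intervals of equal length form the first of the three robust regions of \citet{kim}. Their link is built from $\lambda(1-\gamma\lambda)$, so it is symmetric about $1/(2\gamma)$. Our intervals are symmetric about zero. We therefore use the difference between the field and its extrapolated value, as \citet{azizian} do for bilinear games, which produces $\lambda^2$.

Fix a base point $w$, let $g=g_u$, and put
\[
\tilde g(p):=g(w)+\kappa^2\big(g(w+\kappa^{-2}p)-g(w)\big),\qquad D(p):=\tilde g(p)-\tilde g\big(p-\tilde g(p)\big).
\]
For affine $g$ we have $\tilde g(p)=g(w+p)$. In general, the rescaling keeps the queries near $w$, as in Jacobian-free Newton methods \citep{knoll}. The iteration is
\begin{equation}\label{eq:momentum}
p_0=0,\qquad p_1=-\tfrac h{1+m}D(p_0),\qquad p_{t+1}=p_t-hD(p_t)+m(p_t-p_{t-1}),
\end{equation}
with $\sqrt m=\frac{\kappa-1}{\kappa+1}$ and $h=(1+\sqrt m)^2$.

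\begin{proposition}[Residual polynomials]\label{prop:poly}
If $g$ is affine with Jacobian $H$, then $g(w+p_t)=P_t(H)g(w)$, where
\begin{equation}\label{eq:cheb}
P_t(\lambda)=m^{t/2}\Big(\tfrac{2m}{1+m}T_t(\sigma(\lambda))+\tfrac{1-m}{1+m}U_t(\sigma(\lambda))\Big),\qquad\sigma(\lambda)=\frac{1+m-h\lambda^2}{2\sqrt m}.
\end{equation}
The robust region $\sigma^{-1}([-1,1])$ equals $\mathcal S_\kappa$, and on it $|P_t(\lambda)|\leq(1+2t/\kappa)\,e^{-2t/\kappa}$.
\end{proposition}

Formula \eqref{eq:cheb} is the representation of \citet[Theorem 1]{kim} with our link in place of theirs. The accelerated rate persists for non-affine fields once the residual is small.

\begin{theorem}[Accelerated reduction]\label{thm:local}
Suppose that $M<\infty$ and $\rho M\|\Theta(w)-u\|\leq1/600$. Then
\[
\|g_u(w+p_t)\|\leq\tfrac14\|g_u(w)\|\qquad\text{for }t=\lceil2\kappa\rceil.
\]
\end{theorem}

\subsection{A Global Safeguard}

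A descent step followed by an ascent step has residual polynomial $1-\lambda^2/4$, which is also a function of $\lambda^2$. This iteration is slower than \eqref{eq:momentum}, but it converges globally. The iteration and the order of its rate are due to \citet{suB}. We give a short proof with explicit constants, since Section~\ref{sec:composite} needs its potential function.

\begin{lemma}\label{lem:alternate}
Let $g$ be a gradient field satisfying \eqref{eq:bilip}, and let
\begin{equation}\label{eq:alternate}
z_{t+1}=z_t-\tfrac{(-1)^t}2\,g(z_t).
\end{equation}
Then $\|g(z_t)\|^2\leq3e^{-t/(12\kappa^2)}\|g(z_0)\|^2$, and $z_t$ converges to the unique zero of $g$. In particular, $\|g(z_t)\|\leq\frac14\|g(z_0)\|$ for $t=\lceil47\kappa^2\rceil$.
\end{lemma}

We combine the two iterations into a routine $\Reduce(w,u)$. It runs \eqref{eq:momentum} for $t=\lceil2\kappa\rceil$ steps and returns $w+p_t$ if $\|g_u(w+p_t)\|\leq\frac14\|g_u(w)\|$. Otherwise it \emph{falls back}: it runs \eqref{eq:alternate} from $z_0=w$ for $\lceil47\kappa^2\rceil$ steps and returns the last iterate. In both cases the output $w^+$ satisfies
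\begin{equation}\label{eq:reduce}
\|\Theta(w^+)-u\|\leq\tfrac14\|\Theta(w)-u\|.
\end{equation}
A call costs $O(\kappa)$ evaluations, or $O(\kappa^2)$ if it falls back.

\section{The Method and its Convergence Rate}
\label{sec:rates}

By Lemmas~\ref{lem:structure} and~\ref{lem:alternate}, $\Theta$ is a bijection of $\R^d$ with a nonexpansive inverse. The fixed points of $\Theta^{-1}$ are the zeros of $v$. Algorithm~\ref{alg:main} approximates one with a single call to $\Reduce$ per step. To avoid a factor $\log(1/\eps)$, it combines the hybrid proximal extragradient update of \citet{solodov} with recursive regularization \citep{allenzhu,chenluo}.

\begin{algorithm}[h]
\caption{Proximal method with a quadratic link}
\label{alg:main}
\textbf{Input:} initial point $w_0$, constants $L$ and $\rho$, number of stages $S\geq1$.\\
\textbf{Set:} $u=w=w_0$, and $\mu_j=2^{j-1}4^{-S}$ for $j=1,\dots,S$.\\
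\textbf{Warm up:} repeat $w\leftarrow\Reduce(w,u)$ a total of $\lceil\log_4(2\kappa)\rceil$ times.\\
\For{$j=1,\dots,S$}{
$a_j\leftarrow u$\\
\For{$k=1,\dots,24/\mu_j$}{
$r\leftarrow2\rho\,v(w)+\sum_{i\leq j}\mu_i\big(\Theta(w)-a_i\big)$\\
$u\leftarrow u-r/4$\\
$w\leftarrow\Reduce(w,u)$
}}
\textbf{Return:} $w$.
\end{algorithm}

\begin{theorem}[Zero-sum games, every $\rho$]\label{thm:main}
Let $v=J\nabla f$ be $L$-Lipschitz and $\rho$-negatively comonotone, with a zero within distance $R$ of $w_0$. The output of Algorithm~\ref{alg:main} satisfies $\|v(w)\|\leq4^{1-S}R/\rho$. With the smallest $S\geq1$ for which this bound is at most $\eps$, the number of evaluations of $v$ is
\begin{equation}\label{eq:complexity}
O\Big(\frac{LR}\eps+\kappa^2\log\kappa+\kappa^2\min\Big\{\frac R{\rho\eps},\ (\rho MR)^2\Big\}\Big).
\end{equation}
\end{theorem}

The method does not use $M$. With no assumption on the Hessian, \eqref{eq:complexity} is $O(\kappa LR/\eps+\kappa^2\log\kappa)$. With a Lipschitz Hessian, it is $O(LR/\eps)$ plus a term independent of $\eps$. The reason is that the residuals passed to $\Reduce$ are square-summable. All but boundedly many of them are then small enough for Theorem~\ref{thm:local}. Momentum lowers the cost of those calls from $\kappa^2$ to $\kappa$, which the long proximal step $2\rho$ exactly offsets.

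\begin{remark}[Optimality]
For every deterministic first-order method making $N$ queries, there is a biaffine game of dimension $O(N)$, with constants $L$ and $R$, on which the output has $\|v\|\geq LR/(N+1)$ \citep{yoon,nemirovsky}. Such games have $M=0$ and satisfy \eqref{eq:comonotone} for every $\rho$. Hence the dependence on $\eps$ in \eqref{eq:complexity} is optimal, and for $M<\infty$ the leading term is optimal up to an absolute constant.

For $M=\infty$, we do not know whether the factor $\kappa$ is necessary. A bound $O(LR/\eps)$ for all $\rho$ and $\eps$ would halve the gradient norm in $O(L/\nu)$ evaluations whenever $\nabla f$ expands distances by a factor of at least $\nu$. The bound of \citet{suA} for that task is $O(L^2/\nu^2)$.
\end{remark}

\section{Comparison with Other Methods and Problem Classes}
\label{sec:comparison}

Theorem~\ref{thm:main} uses steps along $Jv$, the zero-sum structure, and condition \eqref{eq:comonotone} for all pairs of points. The threshold $1/L$ returns if any one of these is dropped. Below, the point returned by a method counts as one of its queries, and a query may also reveal the values of the losses.

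\begin{theorem}[Three barriers at $1/L$]\label{thm:barriers}
Fix $L,R>0$ and $n\geq3$, and let $w_0=0$. Each game below has an $L$-Lipschitz vector field and a stationary point of norm $R$.
\begin{itemize}[leftmargin=*]
\item \textbf{Case 1: span methods.} There is a $(1/L)$-negatively comonotone quadratic zero-sum game on $\R^n$ on which every method with $w_t\in\operatorname{span}\{v(w_0),\dots,v(w_{t-1})\}$ has $\|v(w_t)\|\geq LR$ for all $t<n$.
\item \textbf{Case 2: general-sum games.} For every deterministic first-order method, there is a $(1/L)$-negatively comonotone two-player game on $\R^n\times\R^n$, with biaffine losses, on which $\|v\|\geq LR$ at each of the first $n-1$ queries.
\item \textbf{Case 3: weak Minty games.} For every $\rho>1/L$, there is a distribution over zero-sum games on $\R^{n+1}\times\R$ that satisfy the $\rho$-weak Minty condition, with the following property. Any randomized first-order method making $N$ queries finds a point with $\|v\|<(L-1/\rho)R/12$ with probability at most $Ne^{-n/8}$.
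\end{itemize}
\end{theorem}

Cases 1 and 2 adapt classical constructions for nonsymmetric linear systems \citep{nachtigal,nemirovsky}. Case 1 covers extragradient, optimistic, anchored and multi-step methods with scalar step sizes. No tuning of such methods can give Theorem~\ref{thm:main}.

For $\rho<1/L$, \citet{alacaoglu} give span methods with dimension-free bounds for general vector fields, under either \eqref{eq:comonotone} or the weak Minty condition. The threshold is therefore exactly $1/L$ in all three cases. Case 3 leaves the single value $\rho=1/L$ undecided.

\section{Constrained and Composite Games}
\label{sec:composite}

We now consider $\min_x\max_yf(x,y)+\psi_1(x)-\psi_2(y)$, where $\psi_1$ and $\psi_2$ are proper, closed and convex. Indicator functions give convex constraints. Put $\psi(w)=\psi_1(x)+\psi_2(y)$ and $\mathcal A=v+\partial\psi$. As in \citet{cai} and \citet{alacaoglu}, we assume that
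\begin{equation}\label{eq:composite}
\langle a-a',z-z'\rangle\geq-\rho\|a-a'\|^2\qquad\text{whenever }a\in\mathcal A(z),\ a'\in\mathcal A(z').
\end{equation}

\begin{theorem}[Composite games, every $\rho$]\label{thm:composite}
Let $v=J\nabla f$ be $L$-Lipschitz on $\R^d$. Suppose that \eqref{eq:composite} holds and that $\mathcal A$ has a zero within distance $R$ of $w_0$. Then a deterministic method finds $z$ and $a\in\mathcal A(z)$ with $\|a\|\leq\eps$ using
\[
O\Big(\kappa\log\kappa\cdot\frac{LR}\eps+\kappa^2\log^2\kappa\Big)
\]
evaluations of $v$ and of the proximal map of $\psi$.
\end{theorem}

The proof runs Algorithm~\ref{alg:main} on the saddle envelope of the game \citep{grimmer}. The envelope is an unconstrained smooth zero-sum game, and it inherits \eqref{eq:comonotone}.

\section{Conclusion}

We determined for which $\rho$ negatively comonotone games admit dimension-free deterministic first-order methods. For general-sum games the answer is $\rho<1/L$. For zero-sum games every $\rho$ is admissible, because the resolvent equation can be placed in the robust region of a quadratic link. Momentum on that link gives the optimal leading term when the Hessian is Lipschitz. Under the weak Minty condition, the zero-sum structure does not move the threshold. The optimal dependence on $\rho L$ without Hessian continuity remains open.

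\newpage
\appendix

\section{Proofs for Section~\ref{sec:link}}

\subsection{Proof of Lemma~\ref{lem:structure}}
\begin{proof}
Since $Jv=\nabla f$ and $J$ is symmetric, $g_u$ is the gradient of
\[
\varphi(w)=\kappa^{-1}\big(2\rho f(w)+\tfrac12\langle J(w-u),w-u\rangle\big).
\]
Write $\Delta w=w-w'$, and define $\Delta v$ and $\Delta\Theta$ in the same way. By \eqref{eq:comonotone},
\[
\|\Delta\Theta\|^2=\|\Delta w\|^2+4\rho\big(\langle\Delta v,\Delta w\rangle+\rho\|\Delta v\|^2\big)\geq\|\Delta w\|^2.
\]
The triangle inequality gives $\|\Delta\Theta\|\leq\kappa\|\Delta w\|$. As $J$ is orthogonal, \eqref{eq:bilip} follows. If $f\in C^2$, then $H=\nabla^2\varphi(w)$ is symmetric, and \eqref{eq:bilip} gives $\kappa^{-1}\|p\|\leq\|Hp\|\leq\|p\|$ for all $p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}
\begin{proof}
For affine $g$ we have $D(p)=Hg(w+p)$. Hence \eqref{eq:momentum} gives $g(w+p_t)=P_t(H)g(w)$, where
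\[
P_0=1,\qquad P_1=\frac{2\sqrt m\,\sigma}{1+m},\qquad P_{t+1}=2\sqrt m\,\sigma P_t-mP_{t-1}.
\]
The right-hand side of \eqref{eq:cheb} has the same two initial values. It also obeys the same recurrence, because $T_t(z)$ and $U_t(z)$ both satisfy $X_{t+1}=2zX_t-X_{t-1}$.

Since $h=(1+\sqrt m)^2$ and $h/\kappa^2=(1-\sqrt m)^2$, we have $\sigma(\pm1)=-1$ and $\sigma(\pm\kappa^{-1})=1$. The link is affine in $\lambda^2$, so $\sigma^{-1}([-1,1])=\mathcal S_\kappa$. On $[-1,1]$ we have $|T_t|\leq1$ and $|U_t|\leq t+1$. Thus $|P_t|\leq m^{t/2}\big(1+t\frac{1-m}{1+m}\big)$ on $\mathcal S_\kappa$. Finally, $\sqrt m\leq e^{-2/\kappa}$ and $\frac{1-m}{1+m}=\frac{2\kappa}{\kappa^2+1}\leq\frac2\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Let $H$ be the Jacobian of $g=g_u$ at $w$, and let $\delta=\|g(w)\|$. The Jacobian of $g$ is Lipschitz with constant $\beta=2\rho M/\kappa$. The hypothesis reads
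\begin{equation}\label{eq:small}
\beta\kappa^2\delta\leq1/300.
\end{equation}
Put $\bar p=-H^{-1}g(w)$, so that $\|\bar p\|\leq\kappa\delta$. By Taylor's theorem,
\[
\tilde g(p)=H(p-\bar p)+E(p),\qquad\|E(p)\|\leq\frac\beta{2\kappa^2}\|p\|^2.
\]
Consequently,
\[
D(p)=H^2(p-\bar p)+\xi(p),\qquad\xi(p)=(H+I)E(p)-E\big(p-\tilde g(p)\big).
\]
Suppose that $\|p\|\leq3\kappa\delta$. Since $\tilde g$ is $1$-Lipschitz and $\|\tilde g(0)\|=\delta$, we have $\|p-\tilde g(p)\|\leq7\kappa\delta$. Therefore
\begin{equation}\label{eq:xi}
\|\xi(p)\|\leq\tfrac12(2\cdot9+49)\beta\delta^2\leq34\beta\delta^2.
\end{equation}

Let $q_t=p_t-\bar p$. Solving \eqref{eq:momentum} as a linear recurrence with forcing terms $\xi(p_s)$ gives
\[
q_t=P_t(H)q_0-\sum_{s=0}^{t-1}h_s\,m^{(t-1-s)/2}\,U_{t-1-s}(\sigma(H))\,\xi(p_s),
\]
where $h_0=h/(1+m)$ and $h_s=h$ for $s\geq1$. The matrix $H$ is symmetric with spectrum in the robust region, so $\|U_k(\sigma(H))\|\leq k+1$. Moreover, $h\sum_{k\geq0}(k+1)m^{k/2}=h/(1-\sqrt m)^2=\kappa^2$. Hence, if $\|p_s\|\leq3\kappa\delta$ for all $s<t$, then \eqref{eq:xi} and \eqref{eq:small} give
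\begin{equation}\label{eq:drift}
\|q_t-P_t(H)q_0\|\leq34\beta\kappa^2\delta^2\leq\delta.
\end{equation}
Proposition~\ref{prop:poly} gives $\|P_t(H)\|\leq1$, so $\|p_t\|\leq2\kappa\delta+\delta\leq3\kappa\delta$. By induction, this bound and \eqref{eq:drift} hold for every $t$.

For $t\geq2\kappa$ we have $\|P_t(H)\|\leq5e^{-4}\leq1/10$. Using $Hq_0=g(w)$ and Taylor's theorem once more,
\[
\|g(w+p_t)\|\leq\|Hq_t\|+\tfrac\beta2\|p_t\|^2\leq\tfrac1{10}\delta+\big(34+\tfrac92\big)\beta\kappa^2\delta^2\leq\tfrac14\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:alternate}}
\begin{proof}
Write $g=\nabla\varphi$. For $s\in\{-1,1\}$, define
\begin{equation}\label{eq:potential}
\Phi_s(z):=s\Big[\varphi(z)-\varphi\big(z-\tfrac s2g(z)\big)\Big]-\tfrac14\|g(z)\|^2.
\end{equation}
As $g$ is $1$-Lipschitz, the first term differs from $\frac12\|g(z)\|^2$ by at most $\frac18\|g(z)\|^2$. Thus
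\begin{equation}\label{eq:equiv}
\tfrac18\|g(z)\|^2\leq\Phi_s(z)\leq\tfrac38\|g(z)\|^2.
\end{equation}
We claim that $z^+=z-\frac s2g(z)$ satisfies
\begin{equation}\label{eq:contract}
\Phi_{-s}(z^+)\leq\Big(1-\frac1{12\kappa^2}\Big)\Phi_s(z).
\end{equation}
Replacing $\varphi$ by $-\varphi$ if necessary, we may take $s=1$. The function
\[
\chi(p)=\varphi(p)-\varphi(z^+)-\|p-z^+\|^2
\]
is $1$-strongly concave, with $\nabla\chi(z)=0$ and $\chi(z)=\Phi_1(z)$. At $p=z^++\frac12g(z^+)$, its value is $\Phi_{-1}(z^+)$. For this $p$, \eqref{eq:bilip} gives
\[
\|p-z\|=\tfrac12\|g(z^+)-g(z)\|\geq\frac{\|g(z)\|}{4\kappa}.
\]
Strong concavity yields $\Phi_{-1}(z^+)\leq\Phi_1(z)-\|g(z)\|^2/(32\kappa^2)$. Together with \eqref{eq:equiv}, this proves \eqref{eq:contract}.

The stated rate follows from \eqref{eq:equiv} and \eqref{eq:contract}. The steps are summable, so $z_t$ converges to a zero of $g$, which is unique by \eqref{eq:bilip}. The last claim holds because $47/12>\log48$.
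\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $G=I-\Theta^{-1}$. Since $\Theta^{-1}$ is nonexpansive,
\[
\langle G(u)-G(u'),u-u'\rangle\geq\tfrac12\|G(u)-G(u')\|^2.
\]
In particular, $G$ is monotone and $2$-Lipschitz. Also, $G(\Theta(w))=2\rho v(w)$ and $G(w^\star)=0$. Define
\[
G_j(u)=G(u)+\sum_{i\leq j}\mu_i(u-a_i),\qquad G_0=G,\qquad u_0^\star=w^\star.
\]
For $j\geq1$, the map $G_j$ is Lipschitz and strongly monotone, so it has a unique zero $u_j^\star$. Let $\lambda_j=\sum_{i\leq j}\mu_i\in[\mu_j,1/2]$. For differences between any two points, $\|\Delta G_j\|^2\leq2\|\Delta G\|^2+2\lambda_j^2\|\Delta u\|^2$. Hence
\begin{equation}\label{eq:coco}
\langle\Delta G_j,\Delta u\rangle\geq\tfrac12\|\Delta G\|^2+\lambda_j\|\Delta u\|^2\geq\tfrac14\|\Delta G_j\|^2+\tfrac{\mu_j}2\|\Delta u\|^2.
\end{equation}

\medskip\noindent\textbf{One step.}
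Consider a step of stage $j$ from $(u,w)$ to $(u^+,w^+)$. Put
\[
e=\Theta(w)-u,\qquad b=\Theta(w)-u^+=e+r/4,\qquad V_j=\|u-u_j^\star\|^2+6\|e\|^2.
\]
The algorithm computes $r=G_j(u+e)$ exactly. We apply \eqref{eq:coco} to the points $u+e$ and $u_j^\star$, and use $\|u+e-u_j^\star\|^2\geq\frac12\|u-u_j^\star\|^2-\|e\|^2$:
\begin{align*}
\|u^+-u_j^\star\|^2
&=\|u-u_j^\star\|^2-\tfrac12\langle r,u+e-u_j^\star\rangle+\tfrac12\langle r,e\rangle+\tfrac1{16}\|r\|^2\\
&\leq\big(1-\tfrac{\mu_j}8\big)\|u-u_j^\star\|^2+\tfrac{\mu_j}4\|e\|^2+\tfrac12\langle r,e\rangle-\tfrac1{16}\|r\|^2.
\end{align*}
Since $r=4(b-e)$, the last two terms equal
\[
-\|b\|^2+4\langle b,e\rangle-3\|e\|^2\leq-\tfrac12\|b\|^2+5\|e\|^2.
\]
By \eqref{eq:reduce}, $6\|e^+\|^2\leq\frac38\|b\|^2$. As $5+\mu_j/4\leq6(1-\mu_j/8)$, we obtain
\begin{equation}\label{eq:lyapunov}
V_j^+\leq\big(1-\tfrac{\mu_j}8\big)V_j-\tfrac18\|b\|^2.
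\end{equation}

\medskip\noindent\textbf{One stage.}
Let $\delta_j^2$ be the value of $V_{j-1}$ when stage $j$ begins, and let $\delta_{S+1}^2$ be the final value of $V_S$. Before the warm-up, $\|e\|=2\rho\|v(w_0)\|\leq\kappa R$. After it, $\|e\|\leq R/2$. Hence $\delta_1^2\leq\frac52R^2$.

We have $G_{j-1}(u_j^\star)=\mu_j(a_j-u_j^\star)$ and $G_{j-1}(u_{j-1}^\star)=0$. Monotonicity gives $\langle a_j-u_j^\star,u_j^\star-u_{j-1}^\star\rangle\geq0$, and so
\begin{equation}\label{eq:anchors}
\|a_j-u_j^\star\|^2+\|u_j^\star-u_{j-1}^\star\|^2\leq\|a_j-u_{j-1}^\star\|^2\leq\delta_j^2.
\end{equation}
In particular, $V_j\leq V_{j-1}$ when stage $j$ begins. By \eqref{eq:lyapunov}, the stage multiplies $V_j$ by at most $e^{-3}\leq1/16$. Thus $\delta_{j+1}\leq\delta_j/4$.

\medskip\noindent\textbf{Accuracy.}
By \eqref{eq:anchors}, $\|u_S^\star-a_i\|\leq\sum_{j=i}^S\delta_j\leq\frac43\delta_i$. Since $G_S(u_S^\star)=0$,
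\[
\|G(u_S^\star)\|\leq\tfrac43\sum_{i=1}^S\mu_i\delta_i\leq\tfrac83\mu_1\delta_1.
\]
At termination, Cauchy--Schwarz gives
\[
\|\Theta(w)-u_S^\star\|\leq\|u-u_S^\star\|+\|e\|\leq\sqrt{7/6}\;\delta_{S+1}\leq1.1\,\mu_1\delta_1.
\]
As $G$ is $2$-Lipschitz and $\delta_1\leq1.6R$,
\[
2\rho\|v(w)\|=\|G(\Theta(w))\|\leq\big(\tfrac83+2.2\big)\mu_1\delta_1\leq8\cdot4^{-S}R.
\]

\medskip\noindent\textbf{Cost.}
The warm-up costs $O(\kappa^2\log\kappa)$. The main loop makes at most $48\cdot4^S$ calls to $\Reduce$, and our choice of $S$ gives $4^S\leq\max\{4,16R/(\rho\eps)\}$. Since $\kappa\leq3\rho L$, these calls cost $O(\kappa+LR/\eps)$ apart from the fallbacks.

The number of fallbacks is at most the number of calls, which is $O(1+R/(\rho\eps))$. If $M<\infty$, Theorem~\ref{thm:local} shows that a call can fall back only when $600\rho M\|b\|>1$. The potential does not increase between stages, so summing \eqref{eq:lyapunov} over all steps gives
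\[
\sum\|b\|^2\leq8\delta_1^2\leq20R^2.
\]
There are therefore at most $20(600\rho MR)^2$ fallbacks in the main loop. Each costs $O(\kappa^2)$, which proves \eqref{eq:complexity}.
\end{proof}

\section{Proofs for Section~\ref{sec:comparison}}

\subsection{Proof of Theorem~\ref{thm:barriers}}
\begin{proof}
Suppose that $v$ is affine and that its Jacobian is $L$ times an orthogonal matrix. Then $\langle\Delta v,\Delta w\rangle\geq-\|\Delta v\|\|\Delta w\|=-\|\Delta v\|^2/L$, so $v$ is $(1/L)$-negatively comonotone. This applies in Cases 1 and 2.

\medskip\noindent\textbf{Case 1.}
Index the standard basis of $\R^n$ by the integers modulo $n$. Let $Ce_k=e_{k+1}$ and $Je_k=e_{-k}$. The matrix $J$ is a symmetric involution with both eigenvalues $\pm1$, so it has the form \eqref{eq:field} in some orthonormal basis. Since $JCJ=C^\top$, the matrix $JC$ is symmetric. Take
\[
f(w)=\tfrac L2\langle JC(w-w^\star),w-w^\star\rangle,\qquad w^\star=-Re_0.
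\]
Then $v(w)=LC(w-w^\star)$. A span method has $w_t-w^\star=R\,P_t(LC)e_0$, with $\deg P_t\leq t$ and $P_t(0)=1$. For $t<n$, the $e_0$-coordinate of this vector is $R$. Hence $\|v(w_t)\|\geq LR$.

\medskip\noindent\textbf{Case 2.}
For an orthogonal matrix $C$, let the two players minimize $L\langle x,Cy+Re_1\rangle$ and $L\langle x,y\rangle$ over $x$ and $y$, respectively. The vector field is $v(x,y)=L(Cy+Re_1,\,x)$. Its zero $(0,-RC^\top e_1)$ has norm $R$.

We construct $C$ while answering the queries. Let $Y$ be the span of the $y$-components queried so far. We maintain a linear isometry $C:Y\to e_1^\perp$ and extend it whenever $Y$ grows. This is possible during the first $n-1$ queries. Afterwards we extend $C$ to an orthogonal matrix, which is consistent with all the answers given. At each of these queries $Cy\perp e_1$, so $\|v\|\geq LR$.

\medskip\noindent\textbf{Case 3.}
Let $\theta=(\rho L-1)/3>0$. Define $\alpha(\tau)=\tau-\tau^2$ for $0\leq\tau\leq\frac12$, and $\alpha(\tau)=\frac14$ for $\tau\geq\frac12$. Draw $x^\star$ uniformly from the unit sphere of $e_1^\perp\subset\R^{n+1}$. With $z=x-x^\star$ and $\tau=\|z\|$, so that $z_1=x_1$, set
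\[
F(x,y)=\tfrac12z_1|z_1|+\theta z_1\alpha(\tau)-\tfrac12y^2.
\]

\emph{Smoothness.} Let $\hat z=z/\tau$. For $0<\tau<\frac12$, the Hessian of $z_1\alpha(\tau)$ is
\[
\alpha'\,(e_1\hat z^\top+\hat ze_1^\top)+z_1\alpha''\,\hat z\hat z^\top+\frac{z_1\alpha'}\tau\,(I-\hat z\hat z^\top).
\]
The first term has norm at most $2$. The other two act on orthogonal subspaces, and each has norm at most $1$. For $\tau>\frac12$ this Hessian vanishes. The gradient is continuous, and every line meets $\{\tau=0\}\cup\{\tau=\frac12\}$ in finitely many points. Hence $\nabla F$ is $(1+3\theta)$-Lipschitz.

\emph{Weak Minty condition.} The point $(x^\star,0)$ is stationary. Since $0\leq\tau\alpha'\leq\alpha$,
\begin{align*}
\partial_{x_1}F&=|z_1|+\theta\alpha+\theta z_1^2\alpha'/\tau\geq|z_1|+\theta\alpha,\\
\langle\nabla_xF,z\rangle&=z_1\big(|z_1|+\theta\alpha+\theta\tau\alpha'\big)\geq-|z_1|\big(|z_1|+2\theta\alpha\big)\geq-\big(|z_1|+\theta\alpha\big)^2.
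\end{align*}
Thus $\langle\nabla_xF,z\rangle\geq-\|\nabla_xF\|^2$. The $y$-component of the field contributes $y^2\geq0$. So $F$ satisfies the weak Minty condition with parameter $1$.

\emph{Hardness.} On the set $\{\tau>\frac12\}$, the function $F$ equals $F_0=\frac12x_1|x_1|+\frac\theta4x_1-\frac12y^2$. This function does not depend on $x^\star$, and $\|\nabla F_0\|\geq\theta/4$ everywhere. Fix the random seed of the method and run it on $F_0$. The run on $F$ is identical unless one of these $N$ queries has $\|x-x^\star\|\leq\frac12$. For a fixed $x$, that event requires the projection $x'$ of $x$ onto $e_1^\perp$ to be nonzero, with $\langle x'/\|x'\|,x^\star\rangle\geq\frac12$. Such a spherical cap has measure at most $e^{-n/8}$ \citep[Lemma 2.2]{ball}. A union bound, averaged over the seed, gives $Ne^{-n/8}$.

Finally, take $f(w)=(R^2/\rho)F(w/R)$. Its field has Lipschitz constant $(1+3\theta)/\rho=L$ and satisfies the $\rho$-weak Minty condition. The gradient bound $\theta/4$ becomes $\theta R/(4\rho)=(L-1/\rho)R/12$.
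\end{proof}

\section{Proofs for Section~\ref{sec:composite}}

\subsection{Proof of Theorem~\ref{thm:composite}}
\begin{proof}
Let $\eta=1/(2L)$, and let $w^\star$ be a zero of $\mathcal A$ within distance $R$ of $w_0$. For each $w$, the map $z\mapsto\prox_{\eta\psi}(w-\eta v(z))$ is a $\frac12$-contraction. Its fixed point $Q(w)$ is $2$-Lipschitz in $w$, and
\[
\hat v(w):=\frac{w-Q(w)}\eta\in\mathcal A(Q(w)).
\]
The field $\hat v$ is $6L$-Lipschitz and vanishes at $w^\star$. It satisfies \eqref{eq:comonotone}, by \eqref{eq:composite} and the identity $\langle\Delta\hat v,\Delta w\rangle=\langle\Delta\hat v,\Delta Q\rangle+\eta\|\Delta\hat v\|^2$. It suffices to find a point $w$ with $\|\hat v(w)\|\leq\eps$ at which $Q(w)$ is known.

\medskip\noindent\textbf{The field $\hat v$ is zero-sum.}
The function
\[
\Lambda(z;w)=f(z)+\psi_1(z_x)-\psi_2(z_y)+\tfrac1{2\eta}\langle J(z-w),z-w\rangle
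\]
is convex in $z_x$ and concave in $z_y$, and $Q(w)$ is its saddle point. Put $\hat f(w)=\Lambda(Q(w);w)$. With $\tilde z=(Q(w)_x,Q(w')_y)$, the saddle inequalities give
\[
\hat f(w')-\hat f(w)\leq\Lambda(\tilde z;w')-\Lambda(\tilde z;w)=\tfrac1\eta\Big\langle J\Big(\tfrac{w+w'}2-\tilde z\Big),w'-w\Big\rangle.
\]
As $Q$ is $2$-Lipschitz, the right-hand side equals $\langle J\hat v(w),w'-w\rangle+O(L\|w'-w\|^2)$. The point $(Q(w')_x,Q(w)_y)$ gives the matching lower bound. Thus $\hat v=J\nabla\hat f$.

\medskip\noindent\textbf{Exact values at nearby points.}
If $z^+=\prox_{\eta\psi}(w'-\eta v(z))$, then
\begin{equation}\label{eq:exact}
z^+=Q(w''),\qquad\text{where }w''=w'+\eta\big(v(z^+)-v(z)\big).
\end{equation}
For $z=w'=w_0$ we have $\|z^+-w^\star\|\leq\frac32R$. This gives a starting point $w''$ within $3R$ of $w^\star$ at which $Q$ is known.

Now suppose that $Q(w)$ is known and that we wish to move to $w'$. Iterate $z_{k+1}=\prox_{\eta\psi}(w'-\eta v(z_k))$ from $z_0=Q(w)$. Then $\|z_k-z_{k-1}\|\leq2^{1-k}\|w'-w\|$. After $k$ steps, \eqref{eq:exact} gives a point $w''$ at which $Q$ is known, with
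\begin{equation}\label{eq:nearby}
\|w''-w'\|\leq2^{-k}\|w'-w\|.
\end{equation}

\medskip\noindent\textbf{Implementing $\Reduce$.}
Define $\Theta$ and $g=g_u$ by \eqref{eq:theta} for the field $\hat v$, with $\hat\kappa=1+12\rho L$ in place of $\kappa$. We run \eqref{eq:alternate}, but replace each new point $w'=w-\frac s2g(w)$ by the point $w''$ of \eqref{eq:nearby}, with $k=\lceil\log_2(384\hat\kappa^2)\rceil$. The potential \eqref{eq:potential} can be written as
\[
\Phi_s(z)=\tfrac12\int_0^1\big\langle g\big(z-\tfrac{s\tau}2g(z)\big),\,g(z)\big\rangle\,d\tau-\tfrac14\|g(z)\|^2.
\]
The first factor in the inner product is $\frac32$-Lipschitz in $z$ and has norm at most $\frac32\|g(z)\|$. Hence, for either sign $s$,
\[
|\Phi_s(z)-\Phi_s(z')|\leq2\max\{\|g(z)\|,\|g(z')\|\}\,\|z-z'\|.
\]
We have $\|w''-w'\|\leq2^{-k-1}\|g(w)\|$, and both $\|g(w')\|$ and $\|g(w'')\|$ are at most $2\|g(w)\|$. By \eqref{eq:equiv} and \eqref{eq:contract},
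\[
\Phi_{-s}(w'')\leq\Phi_{-s}(w')+2^{1-k}\|g(w)\|^2\leq\Big(1-\frac1{12\hat\kappa^2}+2^{4-k}\Big)\Phi_s(w)\leq\Big(1-\frac1{24\hat\kappa^2}\Big)\Phi_s(w).
\]
So $\lceil94\hat\kappa^2\rceil$ steps achieve \eqref{eq:reduce}. They cost $O(\kappa^2\log\kappa)$ evaluations and end at a point where $Q$ and $\hat v$ are known exactly.

The accuracy bound of Theorem~\ref{thm:main} uses $\Reduce$ only through \eqref{eq:reduce}. Applied to $\hat v$, it gives $\|\hat v(w)\|\leq\eps$ after $O(\log\kappa+R/(\rho\eps))$ calls. Multiplying by the cost of a call proves the theorem, with $z=Q(w)$ and $a=\hat v(w)$.
\end{proof}

\end{document}
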